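# The Price of Color-Blind Facility Selection in Doubly Constrained Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly constrained fair $k$-median problem (DF-$k$-MED) asks for $k$ facilities that meet given quotas, and for clusters that contain each of $m$ client colors in prescribed proportions. The known parameterized algorithm selects its facilities before it reads any client color. We ask how much this order of decisions must cost. For deterministic selection rules, we prove that the optimal ratio is exactly
$$\gamma_m=2+\frac{\sqrt{(m-1)^2+1}-1}{m-1},$$
which is $1+\sqrt2$ for two colors and increases to $3$. The upper bound improves the standard $(\rho+2)$ reduction to unconstrained $k$-median for every $m$. We then show that the hardness of approximating $k$-median need not be added to this price. An FPT$(k)$-time algorithm that sees neither the colors, their number, nor the fairness bounds has expected ratio $\gamma_m+\epsilon$ for all $m\ge2$. Each of its possible outputs is also $(3+\epsilon)$-approximate for all colorings at once, and the constant $3$ is optimal. The earlier ratio, with the same fairness violation by one, was $4+\epsilon$. Finally, polynomial-time rules cannot go below $3+1/e-2/m$ unless NP = RP.

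## 1 Introduction

In the metric $k$-median problem, we open $k$ facilities so as to minimize the total distance from the clients to their facilities. The problem has a polynomial-time $(2+\epsilon)$-approximation [Cohen-Addad *et al.*, 2025], and a recent preprint gives the ratio $1+2/e+\epsilon$ [OpenAI, 2026]. In FPT$(k)$-time, that is, time $g(k)n^{O(1)}$, the ratio $1+2/e+\epsilon$ is achievable and is tight under Gap-ETH [Cohen-Addad *et al.*, 2019].

Two demographic constraints are often added. Group fairness bounds the share of each client color in each cluster [Chierichetti *et al.*, 2017; Bercea *et al.*, 2019; Bera *et al.*, 2019]. Data summarization fairness prescribes how many facilities are opened from each facility class [Kleindessner *et al.*, 2019]. [Dickerson *et al.*, 2023] combined the two for $k$-center. For the $k$-median version, DF-$k$-MED, [Wu *et al.*, 2025] gave a $(4+\epsilon)$-approximation in FPT$(k)$-time with fairness violation by one. [Funk *et al.*, 2026] gave a polynomial-time $10.081$-approximation with additive violation, for a variant in which every center must serve a client.

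[Wu *et al.*, 2025] call their method color-agnostic, and their aim is a running time that is not parameterized by the number of colors. The method has a stronger property: its first phase fixes the facilities without using any client color. This is useful in itself. Sites may have to be built, or representatives appointed, before sensitive attributes are collected, and fairness policies may change afterwards. We call such a selection *color-blind*.

The known guarantee for color-blind selection is that a $\rho$-approximate $k$-median solution supports a $(\rho+2)$-approximate fair assignment [Bercea *et al.*, 2019; Bera *et al.*, 2019]. [Wu *et al.*, 2025] use $\rho=2+\epsilon$. The algorithm of [Thejaswi *et al.*, 2022], run on the at most $k$ facility classes with positive quota, gives $\rho=1+2/e+\epsilon$. This yields the ratio $3+2/e+\epsilon\approx3.736$, where the hardness of $k$-median stops the argument. List-based algorithms reach $3+\epsilon$ for group fairness [Goyal *et al.*, 2020; Bandyapadhyay *et al.*, 2024], but they need the colors to choose from the list. The recent algorithm of [Cheng *et al.*, 2026] for Euclidean fair $k$-means also uses the colors to place its centers. We therefore ask: what is the best ratio of color-blind selection, and can it be reached in FPT$(k)$-time?

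### 1.1 Our Contributions

- We determine the optimal ratio of deterministic color-blind selection for every number of colors.
- We match this ratio in expectation with a single FPT$(k)$-time algorithm. We also obtain, deterministically, one facility set that is $(3+\epsilon)$-approximate for every fairness requirement.
- We show that neither guarantee is possible in polynomial time unless NP = RP.

For $m\ge2$ and $\rho\ge1$, let $\lambda_m(\rho)$ be the unique root in $(0,1)$ of
$$(m-1)(1-\lambda)(\rho+\lambda)=2\lambda .$$
Then $\gamma_m=2+\lambda_m(1)$. We have $\gamma_2=1+\sqrt2$, $\gamma_3=(3+\sqrt5)/2\approx2.618$, and $\gamma_m<3-1/m$. The remaining notation is defined in Section 2.

**Theorem 1.** *Let $m\ge2$. If a feasible set $\mathcal H$ satisfies $\Phi(\mathcal H)\le\rho\cdot opt_0$, then every profile $\Pi$ with $m$ colors satisfies*
$$\mathrm{cost}_\Pi(\mathcal H)\le(\rho+1+\lambda_m(\rho))\,opt_\Pi .$$
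*Hence minimizing $\Phi$ is a color-blind rule of ratio $\gamma_m$. No deterministic color-blind rule has a smaller ratio, even with unlimited time and on tree metrics.*

**Theorem 2.** *For every $\epsilon\in(0,1)$, there is a randomized color-blind rule with running time $2^{\mathrm{poly}(k/\epsilon)}n^{O(1)}$ and the following properties.*

*(i) For every possible output $\mathcal H$, every feasible $\mathcal H^*$ and every $\phi:\mathcal C\to\mathcal H^*$, there is a map $\pi:\mathcal H^*\to\mathcal H$ with*
$$\sum_{c\in\mathcal C}d(c,\pi(\phi(c)))\le(3+\epsilon)\sum_{c\in\mathcal C}d(c,\phi(c)).$$
*Such a set $\mathcal H$ can be found deterministically in the same time.*

*(ii) For every $m\ge2$ and every profile $\Pi$ with $m$ colors, $\mathbb E[\mathrm{cost}_\Pi(\mathcal H)]\le(\gamma_m+\epsilon)\,opt_\Pi$.*

**Theorem 3.** *Let $m\ge2$. No randomized color-blind rule has ratio below $3-2/m$. Unless NP = RP, no randomized polynomial-time color-blind rule has ratio below $3+1/e-2/m$.*

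Part (i) of Theorem 2 only merges clusters. One set $\mathcal H$ therefore supports a $(3+\epsilon)$-approximate solution under every constraint on the clusters that is preserved by merging, including exact fairness for overlapping groups. By Theorem 3, the constant $3$ is optimal. The polynomial-time lower bound exceeds $\gamma_m$ for $m\ge3$ and exceeds $3$ for $m\ge6$. Table 1 compares our upper bounds with earlier ones.

| Fairness constraints | Approximation | Time | Color-blind | Reference |
|---|---|---|---|---|
| Group fair | $3+\epsilon$ | FPT$(k,m)$ | no | [Bandyapadhyay *et al.*, 2024] |
| Doubly fair | $4+\epsilon$ | FPT$(k)$ | yes | [Wu *et al.*, 2025] |
| Doubly fair | $3.736$ | FPT$(k)$ | yes | $\rho+2$ with [Thejaswi *et al.*, 2022] |
| Doubly fair | $3+\epsilon$, deterministic | FPT$(k)$ | yes | Theorem 2 |
| Doubly fair | $\gamma_m+\epsilon$, expected | FPT$(k)$ | yes | Theorem 2 |
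| Group fair, $m=2$ | $3.736$ | polynomial | yes | $\rho+2$ with [OpenAI, 2026] |
| Group fair, $m=2$ | $3.562$ | polynomial | yes | Theorem 1 with [Cohen-Addad *et al.*, 2025] |
| Group fair, $m=2$ | $3.268$ | polynomial | yes | Theorem 1 with [OpenAI, 2026] |

Table 1: Results for the $k$-median objective. The first row has no fairness violation, and all other rows have violation by one.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $[x]_+=\max(x,0)$ and $\theta=1-1/e$.

**Definition 4** (uncolored instance)**.** *An uncolored instance consists of clients $\mathcal C$ and facilities $\mathcal F$ located in a metric space $(\mathcal X,d)$, a partition of $\mathcal F$ into classes $\mathcal F_1,\dots,\mathcal F_t$, and quotas $k_h\le|\mathcal F_h|$ with sum $k$. A set $\mathcal H\subseteq\mathcal F$ is feasible if $|\mathcal H\cap\mathcal F_h|=k_h$ for all $h\in[t]$.*

Several clients may share a location. Let $n=|\mathcal C|+|\mathcal F|$ and $\Phi(\mathcal H)=\sum_{c\in\mathcal C}d(c,\mathcal H)$. Let $opt_0$ be the minimum of $\Phi$ over feasible sets.

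**Definition 5** (profile)**.** *A profile $\Pi$ with $m$ colors is a partition $\mathcal C_1,\dots,\mathcal C_m$ of $\mathcal C$ with bounds $\beta_j\le|\mathcal C_j|/|\mathcal C|\le\alpha_j$. An assignment to $\mathcal H$ is a map $z:\mathcal C\times\mathcal H\to[0,1]$ with $\sum_fz(c,f)=1$ for every $c$. Its cost is $\sum_{c,f}z(c,f)d(c,f)$. It is fair if, for all $f\in\mathcal H$ and $j\in[m]$,*
$$\beta_j\sum_{c\in\mathcal C}z(c,f)\le\sum_{c\in\mathcal C_j}z(c,f)\le\alpha_j\sum_{c\in\mathcal C}z(c,f).$$

An uncolored instance and a profile together form an instance of DF-$k$-MED. The case $t=1$ is group fair $k$-median. As in the analysis of [Wu *et al.*, 2025], an open facility may serve no client.

Let $opt_\Pi$ be the least cost of a fair integral assignment to a feasible set, so that $opt_0\le opt_\Pi$. Let $\mathrm{cost}_\Pi(\mathcal H)$ be the least cost of a fair fractional assignment to $\mathcal H$, which is the value of a linear program.

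**Definition 6** (color-blind rule)**.** *A color-blind rule maps each uncolored instance to a possibly random feasible set $\mathcal H$. It has ratio $\gamma$ for $m$ colors if $\mathbb E[\mathrm{cost}_\Pi(\mathcal H)]\le\gamma\cdot opt_\Pi$ for every uncolored instance and every profile $\Pi$ with $m$ colors.*

**Theorem 7** ([Bercea *et al.*, 2019])**.** *A fair fractional assignment can be rounded in polynomial time to an integral assignment of no larger cost. At each facility, the number of clients and the number of clients of each color are the corresponding fractional amounts rounded up or down.*

This is the meaning of *violation by one*. A rule of ratio $\gamma$ thus gives a $\gamma$-approximation for DF-$k$-MED with violation by one.

## 3 An Overview of Our Methods

Take a cluster of an optimal fair solution. We let the clients of one color go to nearby open facilities, and let the other colors follow in the same proportions. The idea of one leading color appears in [Böhm *et al.*, 2020] for groups of equal size. For unequal groups, a large color is cheap to follow but may be far from the open facilities. Balancing these two effects gives $\gamma_m$. The lower bound repeats the extremal configuration at many scales of a tree, and uses the quotas to force it at every scale.

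An approximate $k$-median solution would add its own loss to this bound. To avoid that loss, we observe that a follower of a client $c$ need not travel through $c$. We therefore minimize an *apparent distance* from $c$ to a facility, which measures how much farther the facility is than $c$ from the other clients. Unlike the true cost, the total apparent distance can be brought down to $(1+\epsilon)opt_0$ in FPT$(k)$-time. Only the leading color pays true distances. Randomized rounding keeps its extra cost within the slack of the inequality that defines $\gamma_m$.

Our enumeration builds on the leaders and fictitious facilities of [Cohen-Addad *et al.*, 2019], also used by [Wu *et al.*, 2025]. We use the sampling weights of coreset constructions [Feldman and Langberg, 2011] and two-point sampling [Chor and Goldreich, 1989]. The rounding is analyzed by contention resolution [Feige and Vondrák, 2006], in the form given by [Lee and Singla, 2018].

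## 4 The Price of Color-Blind Selection

### 4.1 Following One Color

Fix $m\ge2$ and $\rho\ge1$, and put
$$\lambda=\lambda_m(\rho),\qquad a=\frac{\rho+\lambda}{\rho+\lambda^2},\qquad b=\lambda^2a,\qquad \Delta=\frac{(\sqrt a-\sqrt b)^2}{2}.$$
Then $a\rho+b=\rho+\lambda$. The equation for $\lambda$ gives $(m-1)\Delta=a\lambda(1-\lambda)/(\rho+\lambda)=a-1$.

For $\kappa>0$, $0\le p<1/\kappa$ and real $v,\xi$, we have
$$\frac{v^2p}{1-\kappa p}\ge\xi^2p-\frac{(\xi-v)^2}{\kappa},\tag{1}$$
because the difference of the two sides is $(v-\xi(1-\kappa p))^2/(\kappa(1-\kappa p))$.

**Lemma 8.** *Consider at most $m$ positive numbers $p_j$ with sum $1$, and numbers $\ell_j,r_j\ge0$. Then*
$$\min_j\big(\ell_j+(1-2p_j)r_j\big)\le\sum_jp_j(a\ell_j+br_j).$$

*Proof.* We may assume that the minimum is positive, and scale it to $1$. Let $G_j=a\ell_j+br_j$. For each $j$, either $G_j\ge a$, or $p_j<1/2$ and $G_j\ge b/(1-2p_j)$. By (1) with $\kappa=2$, $v=\sqrt b$ and $\xi=\sqrt a$, both cases give $p_jG_j\ge ap_j-\Delta$.

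Since $\rho\ge1$, we have $(m-1)(1-\lambda^2)\le2\lambda$. Hence $m(1-\lambda^2)\le2-(1-\lambda)^2\le2$, that is, $\lambda^2\ge1-2/m$. Some index has $p_j\ge1/m$. For this index $1-2p_j\le\lambda^2$, so $G_j\ge a$ in both cases. Therefore $\sum_jp_jG_j\ge a-(m-1)\Delta=1$. □

**Lemma 9.** *For every feasible $\mathcal H$ and every profile $\Pi$ with $m$ colors, $\mathrm{cost}_\Pi(\mathcal H)\le a\,\Phi(\mathcal H)+(1+b)\,opt_\Pi$.*

*Proof.* Let $P$ be a nonempty cluster of an optimal fair solution, with facility $f^*$. For $c\in P$, put $r_c=d(c,f^*)$ and $\ell_c=d(c,\mathcal H)$, and let $h(c)$ be a nearest facility of $\mathcal H$. For each color $j$ present in $P$, let $P_j=P\cap\mathcal C_j$ and $p_j=|P_j|/|P|$. Write $\bar r_j,\bar\ell_j$ for the averages over $P_j$, and put $\bar r=\sum_jp_j\bar r_j$.

Choose a leading color $j$. Each $c\in P_j$ goes to $h(c)$. Each $c'\in P\setminus P_j$ sends a $1/|P_j|$ fraction of itself to $h(c)$, for every $c\in P_j$. Every facility receives the same fraction of all color classes of $P$, so it receives the colors in the proportions of $P$. Since $d(c',h(c))\le r_{c'}+r_c+\ell_c$, the cost divided by $|P|$ is at most
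$$\bar\ell_j+\sum_{l\ne j}p_l(\bar r_l+\bar r_j)=\bar r+\bar\ell_j+(1-2p_j)\bar r_j.\tag{2}$$
By Lemma 8, the best choice of $j$ costs at most $\sum_{c\in P}(a\ell_c+(1+b)r_c)$. The fairness constraints are linear and homogeneous, so the sum of these assignments over all clusters is fair. □

If $\Phi(\mathcal H)\le\rho\cdot opt_0$, the resulting ratio is $a\rho+b+1=\rho+1+\lambda$. This is the upper bound of Theorem 1.

### 4.2 A Matching Instance

Our lower bounds use the easy direction of transportation duality.

**Lemma 10.** *Suppose that $\alpha_j=\beta_j=p_j$ for all $j$. Let $g_1,\dots,g_m:\mathcal X\to\mathbb R$ be $1$-Lipschitz, with $\sum_jp_jg_j(f)=0$ for every $f\in\mathcal H$. Then $\mathrm{cost}_\Pi(\mathcal H)\ge\sum_j\sum_{c\in\mathcal C_j}g_j(c)$.*

*Proof.* For $c\in\mathcal C_j$ we have $d(c,f)\ge g_j(c)-g_j(f)$. Multiply by $z(c,f)$ and sum. Each facility receives the colors in proportions $p_j$, so the terms $g_j(f)$ cancel. □

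If every color count may deviate from its share by a constant $\nu$, this bound drops by at most $\nu km\max_{j,x}|g_j(x)|$. Replicating all clients makes that loss negligible. Our lower bounds therefore also hold under any constant additive violation.

**Lemma 11.** *For every $\gamma<\gamma_m$, there is an uncolored instance on a tree in which every feasible $\mathcal H$ has a profile $\Pi$ with $m$ colors and $\mathrm{cost}_\Pi(\mathcal H)>\gamma\cdot opt_\Pi$.*

*Proof.* Let $s=m-1$ and $\lambda=\lambda_m(1)$. Fix a large integer $L$ and a rational $p$ close to $p^*=(1-\lambda)/2$. The required shares will be $p_1=\dots=p_s=p$ and $p_m=1-sp$. At $p=p^*$ we have
$$sp=\frac{\lambda}{1+\lambda},\qquad p_m=\frac1{1+\lambda},\qquad 1-2p=\lambda.\tag{3}$$

*The instance.* Take a complete rooted tree with levels $0,\dots,L$, in which every internal node has $s^{L-1}+s$ children. A node of level $i\ge1$ is at distance $D_i=(1-2p)^{-i}$ from its parent and holds $M_i=M(p/p_m)^i$ clients. We choose $M$ so that all $p_jM_i$ are integers.

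Every node is a facility, and the classes are the levels. The quotas require the root to be open and exactly $s^{i-1}$ nodes of level $i\ge1$ to be closed. Put $K_i=s^{i-1}M_iD_i$. By (3), the ratio $K_{i+1}/K_i=sp/(p_m(1-2p))$ tends to $1$ as $p\to p^*$.

*The profile.* Let $\mathcal H$ be feasible. For each closed node $v$ of level at most $L-1$, mark $s$ open children $v_1,\dots,v_s$. They exist because no level has more than $s^{L-1}$ closed nodes. We call $\{v,v_1,\dots,v_s\}$ a gadget. Gadgets are pairwise disjoint.

Give color $m$ to the clients at $v$, and color $j$ to the clients at $v_j$. Each gadget then has color shares exactly $p_1,\dots,p_m$. At every other node, color the clients in these same shares. Set $\alpha_j=\beta_j=p_j$.

*A cheap fair solution.* Let $\mathcal H^*$ close the marked nodes and one node of level $1$ that is open in $\mathcal H$. This meets the quotas, and the parents of all these nodes are open in $\mathcal H^*$. Send the clients at these nodes to their parents, and leave all other clients in place. The assignment is fair, so $opt_\Pi\le\sum_{i=1}^LK_i$.

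*The cost of $\mathcal H$.* Let $G(x)=D_i$ if $x$ is a node of level $i$ that is closed in $\mathcal H$, and let $G(x)=0$ otherwise. Set every $g_j$ to $0$ at the root. Extend the functions along each edge from a parent $x$ to a child $y$ of level $i$ as follows.

- If $y$ is unmarked, add $G(y)-G(x)$ to every $g_j$.
- If $y$ is the marked child with color $j$, add $D_i$ to $g_j$ and subtract $D_i$ from every other $g_l$.

Both $G(x)$ and $G(y)$ lie in $[0,D_i]$, so the functions are $1$-Lipschitz. In the second case, $\sum_jp_jg_j$ changes by $(2p-1)D_i=-D_{i-1}=G(y)-G(x)$. Hence $\sum_jp_jg_j=G$ everywhere, and Lemma 10 applies.

The clients at a level-$i$ node $x$ outside the gadgets contribute $M_iG(x)\ge0$. A gadget whose top node $v$ has level $i$ contributes
$$M_ig_m(v)+\sum_{j=1}^sM_{i+1}\big(g_j(v)+D_{i+1}\big)=\frac{M_iD_i}{p_m}+sM_{i+1}D_{i+1}.$$
Thus $\mathrm{cost}_\Pi(\mathcal H)\ge\sum_{i=1}^{L-1}(K_i/p_m+K_{i+1})$.

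Neither bound depends on $\mathcal H$. As $p\to p^*$, their ratio tends to $(1-1/L)(2+\lambda)$, which exceeds $\gamma$ for large $L$. □

Lemmas 9 and 11 prove Theorem 1.

### 4.3 Randomized and Polynomial-Time Rules

As in [Guha and Khuller, 1998], we reduce from maximum coverage. The input is a ground set $E$, a family $\mathcal S$ of subsets and an integer $\kappa\le|\mathcal S|$. For every $\epsilon>0$, it is NP-hard to distinguish whether some $\kappa$ sets cover $E$, or any $\kappa$ sets cover at most a $\theta+\epsilon$ fraction of $E$ [Feige, 1998].

*Proof of Theorem 3.* Build $T$ copies of the following space. It has $N=m|E|$ element nodes $(x,j)\in E\times[m]$, and one node for each $S\in\mathcal S$. The distance from $(x,j)$ to $S$ is $1$ if $x\in S$. All other distances within a copy are $2$, and distances between copies are $4$.

Every element node holds $m$ clients, and every node is a facility. The $T$ copies of each element node form a class with quota $T-1$. All set nodes together form one class with quota $\kappa$.

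For $i\in[T]$, define a profile $\Pi_i$ with $\alpha_j=\beta_j=1/m$. In copy $i$, all clients at $(x,j)$ have color $j$. In the other copies, each element node has one client of each color.

Suppose that $\kappa$ sets cover $E$. Open these sets in copy $i$ and close the element nodes of that copy. For each $x$, send the clients at $(x,1),\dots,(x,m)$ to a common open set containing $x$. All other clients stay in place. This shows $opt_{\Pi_i}\le mN$.

Now let $\mathcal H$ be feasible, and let $\mathrm{cov}(\mathcal H)$ be the fraction of $E$ covered by the at most $\kappa$ sets that have an open copy. At most $N+\kappa$ copies contain a closed element node or an open set node. Let $i$ be any other copy. On copy $i$, put
$$g_j(x,l)=2\cdot\mathbf 1[l=j]-2/m,\qquad g_j(S)=1-2/m.$$
On all remaining copies, put $g_j=\min(2,d(\cdot,\mathcal H))$. These functions satisfy the hypotheses of Lemma 10.

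Copy $i$ contributes $mN(2-2/m)$. Each of the $N$ closed element nodes contributes at least $m$, and it contributes $2m$ if its element is uncovered. Therefore
$$\mathrm{cost}_{\Pi_i}(\mathcal H)\ge mN\big(4-2/m-\mathrm{cov}(\mathcal H)\big).$$
Average over all $i\in[T]$ and over the output of a rule of ratio $\gamma$. Whenever a cover exists, we obtain
$$\gamma\ge4-\frac2m-\mathbb E[\mathrm{cov}(\mathcal H)]-\frac{4(N+\kappa)}T.\tag{4}$$
Since $\mathrm{cov}\le1$, letting $T\to\infty$ gives $\gamma\ge3-2/m$.

Suppose next that the rule runs in polynomial time and $\gamma=3+1/e-2/m-\epsilon$. Take $T=\lceil8(N+\kappa)/\epsilon\rceil$. If a cover exists, (4) gives $\mathbb E[\mathrm{cov}(\mathcal H)]\ge\theta+\epsilon/2$. Then $\mathrm{cov}(\mathcal H)>\theta+\epsilon/4$ with probability at least $\epsilon/4$. This solves the coverage problem with gap parameter $\epsilon/4$ with one-sided error, so NP = RP. □

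## 5 Parameterized Algorithm for Color-Blind Selection

We create $k$ *slots*, of which $k_h$ belong to class $\mathcal F_h$, and write $\mathcal F(i)$ for the class of slot $i$. Any choice of one facility per slot, possibly with repetitions, extends to a feasible set.

The algorithm first computes a feasible set $\mathcal B$ with $Z=\Phi(\mathcal B)\le8\,opt_0$, using the deterministic matroid median algorithm of [Swamy, 2016]. If $Z=0$, it returns $\mathcal B$. In that case part (ii) of Theorem 2 follows from Theorem 1. Part (i) follows, with factor $2$, by sending each cluster to the facility of $\mathcal B$ located at its cheapest client. We assume $Z>0$ from now on.

Let $q(c)$ be a facility of $\mathcal B$ nearest to $c$. Let $n_q$ be the number of clients with $q(c)=q$, and let $\mathcal B'=\{q\in\mathcal B:n_q>0\}$. Define
$$w_c=d(c,\mathcal B)+\frac Z{n_{q(c)}},\qquad W=\sum_cw_c,\qquad\mu(c)=\frac{w_c}W,$$
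$$\delta=\frac1{\lceil100k/\epsilon\rceil},\qquad\tau=\frac{2\delta W}k,\qquad\sigma=\frac{144k^3}{\delta^4}.$$
Since $W\le(k+1)Z\le16k\cdot opt_0$, we have
$$\delta W\le0.16\,\epsilon\cdot opt_0.\tag{5}$$

**Definition 12** (apparent distance)**.** *A box is a tuple $\mathcal N=(\mathcal N_1,\dots,\mathcal N_k)$ of nonempty sets $\mathcal N_i\subseteq\mathcal F(i)$. Put $u_i(x)=\max_{f\in\mathcal N_i}d(x,f)$. The apparent distance $A_i(c)$ from a client $c$ to slot $i$ is the least $A\ge u_i(c)/3$ such that*
$$\sum_{c'\in\mathcal C}\big[u_i(c')-d(c',c)-A\big]_+\le\tau.$$

The function $u_i$ is $1$-Lipschitz, so $A_i(c)\le u_i(c)$. For each box we solve the following linear program $\mathrm{LP}(\mathcal N)$, where $c\in\mathcal C$, $i\in[k]$ and $f\in\mathcal N_i$:
$$\min\ \sum_{c,i,f}x_{cif}\max\big(d(c,f),A_i(c)\big)$$
$$\text{subject to}\qquad\sum_fy_{if}=1\ \ \forall i,\qquad\sum_{i,f}x_{cif}=1\ \ \forall c,\qquad0\le x_{cif}\le y_{if}.$$

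The boxes come from a small family of samples. Let $n_0=\max(|\mathcal C|,\sigma)$, and let $J\in[2n_0,4n_0]$ be a prime. Fill an array indexed by $\mathbb Z_J$ with clients so that each $c$ occurs at least $\lceil n_0\mu(c)\rceil$ times. For $j_0,j_1\in\mathbb Z_J$, the clients at positions $j_0+lj_1$ with $l\in[\sigma]$ form a *sample*.

For uniform $j_0,j_1$, these positions are uniform and pairwise independent. Each of them holds a member of a given nonempty set $Y\subseteq\mathcal C$ with probability at least $\mu(Y)/4$. By Chebyshev's inequality, the sample $S$ satisfies
$$\Pr[S\cap Y=\emptyset]\le\frac4{\sigma\mu(Y)}.\tag{6}$$

**Algorithm 1:** Color-blind facility selection

**Input:** An uncolored instance and $\epsilon\in(0,1)$
**Output:** A feasible set $\mathcal H$

1. Compute $\mathcal B$ and the weights $w_c$. Set $R_q=2Z/n_q$ for $q\in\mathcal B'$.
2. **For** each sample $S$, each map $\iota:S\cup\mathcal B'\to[k]$, and each choice of radii $R_s\in\{0,\delta w_s,2\delta w_s,\dots,2w_s\}$ for $s\in S$:
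   - let $\mathcal N_i=\{f\in\mathcal F(i):d(f,x)\le R_x\text{ for all }x\in\iota^{-1}(i)\}$ for $i\in[k]$;
   - if all $\mathcal N_i$ are nonempty, solve $\mathrm{LP}(\mathcal N)$.
3. Keep a box of least LP value $\Lambda$, with an optimal solution $(x,y)$.
4. Independently for each slot $i$, draw $h_i\in\mathcal N_i$ with $\Pr[h_i=f]=y_{if}$.
5. **Return** a feasible set $\mathcal H\supseteq\{h_1,\dots,h_k\}$.

### 5.1 Finding a Good Box

**Lemma 13.** $\Lambda\le opt_0+3\delta W$.

*Proof.* Let $\mathcal O=\{o_1,\dots,o_k\}$ be a feasible set minimizing $\Phi$, with $o_i\in\mathcal F(i)$. Let $O_1,\dots,O_k$ be its nearest-facility clusters. For $q\in\mathcal B'$, averaging $d(q,\mathcal O)\le d(q,c)+d(c,\mathcal O)$ over the clients of $q$ gives $d(q,\mathcal O)\le2Z/n_q=R_q$. Hence $d(c,\mathcal O)\le2w_c$ for all $c$. For every client, let $R_c$ be $d(c,\mathcal O)$ rounded up to a multiple of $\delta w_c$. Since $1/\delta$ is an integer, $R_c\le2w_c$.

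Given a sample $S$, consider the iteration that uses these radii, maps $S\cap O_i$ to slot $i$, and maps each $q\in\mathcal B'$ to the slot of its nearest facility in $\mathcal O$. In this iteration $o_i\in\mathcal N_i$ for all $i$.

Call a client $c\in O_i$ *exposed at* a point $x$ if no $s\in S\cap O_i$ satisfies $d(x,s)+R_s\le d(x,c)+R_c$. Let $Y_x$ be the set of clients exposed at $x$. Every $s\in S\cap O_i$ gives $u_i(x)\le d(x,s)+R_s$, so
$$u_i(x)\le d(x,c)+R_c\qquad\text{for all }c\in O_i\setminus Y_x.\tag{7}$$

*Few clients are exposed.* Fix $x$, let $S$ be random, and put $\zeta=\delta^2/(6k^2)$. If $\mu(O_i)\ge\zeta$, sort $O_i$ by increasing $d(x,c)+R_c$ and take the shortest prefix of measure at least $\zeta$. When $S$ meets this prefix, only clients strictly before its last member can be exposed, so $\mu(Y_x\cap O_i)<\zeta$. The same bound is trivial if $\mu(O_i)<\zeta$. By (6),
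$$\mathbb E[\mu(Y_x)]\le\sum_{i=1}^k\Big(\zeta+\mu(O_i)\frac4{\sigma\zeta}\Big)=\frac{\delta^2}{3k}.$$

Call $c$ *typical* if it is exposed at no point of $\mathcal B'\cup\mathcal O$ and $\mu(\{c'\in\mathcal C:c\in Y_{c'}\})\le\delta/k$. By Markov's inequality, the clients that violate the second condition have measure at most $(k/\delta)\sum_{c'}\mu(c')\mu(Y_{c'})$. The expected measure of the atypical clients is therefore at most $(2k+k/\delta)\delta^2/(3k)\le\delta$. Fix a sample for which this measure is at most $\delta$.

*A typical client $c\in O_i$ has $A_i(c)\le R_c$.* First, (7) at $x=o_i$ gives
$$u_i(c)\le d(c,o_i)+u_i(o_i)\le2d(c,o_i)+R_c\le3R_c.$$
Next, consider the sum in Definition 12 with $A=R_c$. By (7), the term of $c'$ vanishes unless $c\in Y_{c'}$. For every $c'$, (7) at $q=q(c')$ gives
$$u_i(c')\le d(c',q)+d(q,c)+R_c\le2d(c',q)+d(c',c)+R_c,$$
so its term is at most $2w_{c'}$. The sum is thus at most $2W\delta/k=\tau$, as required.

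*An LP solution.* Set $y_{io_i}=1$ for all $i$. Assign each typical $c\in O_i$ to $(i,o_i)$, at cost at most $R_c\le d(c,\mathcal O)+\delta w_c$. Assign each atypical $c$ to $(i,o_i)$ with $i=\iota(q(c))$, at cost at most $u_i(c)\le d(c,\mathcal B)+R_{q(c)}\le2w_c$. The total is at most $opt_0+\delta W+2\delta W$. □

### 5.2 Assigning the Clients

Fix the box and the LP solution kept in step 3. Put
$$x_{ci}=\sum_fx_{cif},\qquad\ell_c=\sum_{i,f}x_{cif}\max\big(d(c,f),A_i(c)\big),$$
so that $\sum_c\ell_c=\Lambda$.

Consider any cluster $P\subseteq\mathcal C$ with facility $f^*$, and let $r_c=d(c,f^*)$. For a nonempty $Q\subseteq P$, let $\bar x_i$, $\bar r_Q$ and $\bar\ell_Q$ be the averages of $x_{ci}$, $r_c$ and $\ell_c$ over $c\in Q$. Put $U_Q(c')=\sum_i\bar x_iu_i(c')$.

For any weights $\omega_{c'}\in[0,1]$, any $c\in Q$ and any slot $i$, Definition 12 gives
$$\sum_{c'\in P}\omega_{c'}u_i(c')\le\sum_{c'\in P}\omega_{c'}\big(r_{c'}+r_c+A_i(c)\big)+\tau.$$
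Averaging over the pairs $(c,i)$ with weights $x_{ci}/|Q|$ yields
$$\sum_{c'\in P}\omega_{c'}U_Q(c')\le\sum_{c'\in P}\omega_{c'}\big(r_{c'}+\bar r_Q+\bar\ell_Q\big)+\tau.\tag{8}$$

**Lemma 14.** *Part (i) of Theorem 2 holds for every choice of $h_i\in\mathcal N_i$.*

*Proof.* Let $P$ be a nonempty cluster of $\phi$. Apply (8) with $Q=P$ and all weights equal to $1$. Some slot $i$ satisfies $\sum_{c\in P}u_i(c)\le\sum_{c\in P}(2r_c+\ell_c)+\tau$. Send all of $P$ to $h_i$.

There are at most $k$ clusters. By Lemma 13, the total cost is at most
$$2\sum_cr_c+\Lambda+k\tau\le2\sum_cr_c+opt_0+5\delta W.$$
The claim follows from (5) and $opt_0\le\sum_cr_c$. □

For part (ii), we show that Lemma 8 leaves room for an additional term. In the rest of this section $\rho=1$, so $a+b=1+\lambda=\gamma_m-1$ and $a\le1+\lambda(1-\lambda)\le5/4$.

**Lemma 15.** *Under the hypotheses of Lemma 8 with $\rho=1$,*
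$$\min_j\Big(\ell_j+(1-2p_j)r_j+\frac2e\,p_j\min(\ell_j,r_j)\Big)\le\sum_jp_j(a\ell_j+br_j).$$

*Proof.* We may again assume that the minimum is $1$. Let $G_j=a\ell_j+br_j$, $g=\min(\ell_j,r_j)$ and $v=\sqrt{(a+b)/2}$. The $j$-th expression on the left equals
$$(\ell_j-g)+(1-2p_j)(r_j-g)+(2-2\theta p_j)g,$$
while $G_j=a(\ell_j-g)+b(r_j-g)+2v^2g$. Comparing coefficients gives
$$G_j\ge\min\Big\{a,\ \frac b{1-2p_j},\ \frac{v^2}{1-\theta p_j}\Big\},$$
where the middle term is omitted if $p_j\ge1/2$.

Suppose that some index has $G_j\ge a$. Since $(\sqrt a+\sqrt b)/2\le v\le\sqrt a$ and $\theta\ge1/2$, we have $(\sqrt a-v)^2/\theta\le\Delta$. By (1) with $\xi=\sqrt a$, every other index satisfies $p_jG_j\ge ap_j-\Delta$. Hence $\sum_jp_jG_j\ge a-(m-1)\Delta=1$.

Otherwise every index satisfies one of the last two bounds. For every $\xi$, (1) then gives
$$\sum_jp_jG_j\ge\xi^2-m\max\Big\{\frac{(\xi-\sqrt b)^2}2,\ \frac{(\xi-v)^2}\theta\Big\}.\tag{9}$$
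It remains to choose $\xi$ so that the right side is at least $1$. We use $\theta>0.6321$.

*Case $m=2$.* Here $b=(\sqrt2-1)/2$ and $v=2^{-1/4}$, so $\sqrt b>0.455$ and $v>0.84$. With $\xi=4/3$, the right side of (9) exceeds $16/9-0.772>1$.

*Case $m\ge3$.* Let $\eta=1-\lambda$. Since $\lambda\ge\lambda_3(1)=(\sqrt5-1)/2$, we have $0<\eta<0.382$. Take $\xi=\sqrt a\,(1+\eta/4)$. We have $\sqrt b=\sqrt a\,(1-\eta)$ and
$$v=\sqrt a\sqrt{1-\eta+\eta^2/2}\ge\sqrt a\,(1-\eta/2+\eta^2/8).$$
As $v\le\xi$, the maximum in (9) is at most
$$a\eta^2\max\Big\{\frac{25}{32},\ \frac{(3/4-\eta/8)^2}\theta\Big\}\le a\eta^2(0.89-0.28\eta).$$
For the last inequality, the maximum is convex in $\eta$, so it suffices to compare it with $0.89-0.28\eta$ at $\eta=0$ and $\eta=0.382$.

The definitions of $\lambda$ and $a$ give $m\eta(2-\eta)=2-\eta^2$ and $1/a=1-\eta(1-\eta)/(2-\eta)$. Hence the right side of (9), minus $1$, is at least $a\eta/(2-\eta)$ times
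$$2-\frac{11\eta}8-\frac{\eta^2}{16}-(2-\eta^2)(0.89-0.28\eta)=0.22-0.815\eta+0.8275\eta^2-0.28\eta^3.$$
On $[0,0.382]$, this is at least $0.22-0.815\eta+0.72\eta^2$. The latter decreases on the interval and exceeds $0.01$ at its right endpoint. □

**Lemma 16.** *Part (ii) of Theorem 2 holds.*

*Proof.* We construct a fair assignment with the help of extra randomness, which is used only in the analysis.

*Direct connections.* Fix a client $c$. Give the slots independent uniform times $T_i\in[0,1]$. Independently, declare slot $i$ a candidate with probability $e^{-x_{ci}T_i}\,x_{cih_i}/y_{ih_i}$. Connect $c$ *directly* to the earliest candidate, if there is one.

A slot $l$ is a candidate with time below $T$ with probability $\int_0^Tx_{cl}e^{-x_{cl}u}\,du=1-e^{-x_{cl}T}$. The slots are independent and $\sum_lx_{cl}=1$, so
$$\Pr[c\text{ connects directly to }i\text{ and }h_i=f]=x_{cif}\int_0^1\prod_{l=1}^ke^{-x_{cl}T}\,dT=\theta x_{cif}.$$
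Thus direct connections contribute at most $\theta\ell_c$ to the expected cost of $c$, and $c$ has no direct connection with probability exactly $1/e$.

*One cluster.* Let $P$ be a nonempty cluster of an optimal fair solution. Define $P_j,p_j,\bar r_j,\bar\ell_j,\bar r$ as in Lemma 9, now with the LP costs $\ell_c$. Choose a leading color $j$, and put $Q=P_j$. Each $c\in Q$ uses its direct connection if it has one. Otherwise it draws a slot independently, by one of two options fixed in advance for the cluster:

- (A) slot $i$ is drawn with probability $x_{ci}$;
- (B) slot $i$ is drawn with probability $\bar x_i$.

Each client of $P\setminus Q$ is split among the slots in the proportions actually used by $Q$. Everything assigned to slot $i$ goes to $h_i$. In every outcome, each slot receives the colors in the proportions of $P$.

Under either option, the expected fraction of $Q$ that uses slot $i$ is $\bar x_i$. A client $c'\in P\setminus Q$ therefore has expected cost at most $U_Q(c')$.

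Under (A), the bound $u_i(c)\le3A_i(c)$ shows that $c\in Q$ has expected cost at most $\theta\ell_c+3\ell_c/e$. Apply (8) with weight $0$ on $Q$ and weight $1$ on $P\setminus Q$. The expected cost of $P$ is at most
$$|P|\Big(\bar\ell_j+\sum_{l\ne j}p_l(\bar r_l+\bar r_j)+\frac2e\,p_j\bar\ell_j\Big)+\tau.$$

Under (B), a client $c\in Q$ has expected cost at most $\theta\ell_c+U_Q(c)/e$. Apply (8) with weight $1/e$ on $Q$ and weight $1$ on $P\setminus Q$. This gives the same bound with $\frac2ep_j\bar r_j$ in place of $\frac2ep_j\bar\ell_j$.

By (2), the better option has expected cost at most
$$|P|\Big(\bar r+\bar\ell_j+(1-2p_j)\bar r_j+\frac2e\,p_j\min(\bar\ell_j,\bar r_j)\Big)+\tau.$$
By Lemma 15, some color $j$ makes this at most $\sum_{c\in P}(a\ell_c+(1+b)r_c)+\tau$. The color and the option do not depend on any random choice.

*All clusters.* The sum of these assignments is fair in every outcome. By Lemma 13,
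$$\mathbb E[\mathrm{cost}_\Pi(\mathcal H)]\le a\Lambda+(1+b)\,opt_\Pi+k\tau\le\gamma_m\,opt_\Pi+(3a+2)\delta W.$$
By (5) and $a\le5/4$, the last term is at most $\epsilon\cdot opt_\Pi$. □

### 5.3 The Analysis of Running Time

There are $J^2=O((n+\sigma)^2)$ samples. For each of them, step 2 tries at most $k^{k+\sigma}(2/\delta+1)^\sigma$ boxes. Each apparent distance is the threshold of a monotone piecewise linear function and is found by sorting. Each linear program has polynomial size. Since $\sigma=O(k^7\epsilon^{-4})$, the total running time is
$$2^{O(k^7\epsilon^{-4}\log(2k/\epsilon))}\,n^{O(1)}.$$
Only step 4 is random, and Lemma 14 allows it to be replaced by an arbitrary choice. Together with Lemmas 14 and 16, this proves Theorem 2.

## 6 Conclusions

Choosing facilities deterministically before seeing the client colors costs exactly a factor $\gamma_m$ in doubly constrained fair $k$-median. One randomized FPT$(k)$-time algorithm matches this factor up to $\epsilon$ for all $m\ge2$. When the number of colors is unrestricted, $3$ is the optimal constant for deterministic and randomized rules alike, and it can be approached in FPT$(k)$-time but, unless NP = RP, not in polynomial time.

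Our lower bounds concern color-blind rules and do not restrict algorithms that read the colors. They also rely on the facility quotas, so the price for a single facility class remains open. For fixed $m$, the optimal ratio of randomized rules lies between $3-2/m$ and $\gamma_m$, and we have not determined it.
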